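# A short convergence proof for a nonmonotone trust-region line search method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the global convergence theorem for the nonmonotone trust-region line search method of Ahookhosh, Amini and Peyghami. If the initial level set and the model Hessians are bounded, and the trial steps satisfy the usual Cauchy-type conditions, then the method stops at a stationary point or $\liminf\|\nabla f(x_k)\|=0$. One estimate handles both the ratio test and the Armijo test, and one upper limit handles the nonmonotonicity. The objective need only be continuously differentiable, and the model Hessians may be indefinite. For twice continuously differentiable objectives, we also recover the superlinear rate under the original local hypotheses. We prove the quadratic rate for a locally Lipschitz Hessian, and show that it can fail without this extra condition.

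*Keywords:* Unconstrained optimization; Trust-region method; Armijo-type line search; Nonmonotone technique; Global convergence

## 1. Introduction

Consider the problem

$$\text{minimize } f(x),\qquad x\in\mathbf R^n, \tag{1}$$

where $f:\mathbf R^n\to\mathbf R$ is continuously differentiable. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. At the iterate $x_k$, a trust-region method obtains a step $d_k$ by approximately solving

$$\text{minimize } m_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd,\qquad \|d\|\le\delta_k, \tag{2}$$

where $B_k$ is symmetric. It then compares the reduction in $f$ with the reduction in $m_k$.

Nocedal and Yuan [2] proposed backtracking along a rejected step, which saves a second solution of (2). Grippo, Lampariello and Lucidi [3] measured the reduction in a line search from the largest of several recent function values, and Deng, Xiao and Zhou [4] brought this idea to trust regions. Gu and Mo [5] combined backtracking with a nonmonotone trust-region test. Ahookhosh, Amini and Peyghami [1] did so with the reference value

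$$R_k=\eta_kf_{l(k)}+(1-\eta_k)f_k,\qquad f_{l(k)}=\max_{k-N_k\le j\le k}f_j, \tag{3}$$

where $\eta_k\in[0,1]$ and $0\le N_k\le\min\{k,N\}$ for a fixed $N$. Their main result [1, Theorem 3.5] states that $\liminf\|g_k\|=0$ under the hypotheses recalled in Section 2.

The proof in [1] rests on seven lemmas and two corollaries, and refers to [3,5,6] for parts of the work. Its central step is the identity $\lim f_k=\lim f_{l(k)}$, which comes from the backward induction of [3] through the memory window. The same identity is imported in the later trust-region analysis of Ahookhosh and Ghaderi [7, Lemma 7] and in the simplified line search analysis of Grapiglia and Sachs [8, Corollary 3.2]. For related methods it can be avoided by following maxima over successive blocks of iterations, as in Dai [9]. Another route is a merit function that corrects each stored value, as in the recent direct-search analysis of Ding, Tran and Vicente [10]. Adapting either device to the present method still leaves its two acceptance tests to be analyzed.

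In this paper we prove the theorem of [1] from two observations.

1. The ratio test and the subsequent backtracking form a single list of trials. While the gradients stay away from zero, one first-order estimate shows that every sufficiently short trial passes. This bounds the radius and the decrease from below together, so no separate estimate of the Armijo steplength is needed.
2. The reference values satisfy $\limsup R_k\le\limsup f_k$. For bounded $\{f_k\}$, this immediately excludes a uniform decrease $f_{k+1}\le R_k-\gamma$ with $\gamma>0$. We need no monotonicity or convergence of $\{f_{l(k)}\}$, no blocks, no merit function and no summation.

The underlying tools are classical. Bounding the radius by showing that short steps succeed is standard [11, Section 6.4], as is working with a uniformly continuous gradient [12]. Comparing an accepted step with its failed predecessor is the usual argument for Armijo's rule [13]. Taking upper limits in a recursion with delays is also a familiar device, and our condition on the memory is the one used for asynchronous iterations [14]. Our contribution is to combine these tools so that the intermediate results of [1] become unnecessary.

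Section 2 states the algorithm and the assumptions. Section 3 proves global convergence and then the local rates. Section 4 shows that the quadratic rate in [1, Theorem 3.6] needs a hypothesis that is not stated there. Section 5 concludes.

## 2. The trust-region line search algorithm

We use only the following properties of (3):

$$f_k\le R_k\le\max_{k-N_k\le j\le k}f_j,\qquad 0\le N_k\le k,\qquad k-N_k\to\infty. \tag{4}$$

Iteration $k$ examines points $x_k+td_k$, which we call *trials*. Each trial has a predicted reduction $P$ and a threshold $\nu$:

| Trial | $t$ | $P$ | $\nu$ |
|---|---|---|---|
| first (ratio test) | $1$ | $m_k(0)-m_k(d_k)$ | $\mu_1$ |
| later (Armijo test) | $s,\ \rho s,\ \rho^2s,\dots$ in this order | $-t\,g_k^Td_k$ | $\beta$ |

A trial *passes* if

$$R_k-f(x_k+td_k)\ge\nu P. \tag{5}$$

**Algorithm 1.**

1. *Initialization.* Choose $x_0$, a symmetric $B_0$, and constants $\mu_1,\beta,\rho\in(0,1)$, $s,c>0$ and $0<\delta_0\le D$. Set $k=0$.
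2. *Termination.* Stop if $g_k=0$.
3. *Step calculation.* Compute an approximate solution $d_k$ of (2) with $\|d_k\|\le\delta_k$.
4. *Acceptance.* Choose $R_k$ satisfying (4). Let $t_k$ be the value of $t$ in the earliest trial that passes, and set $x_{k+1}=x_k+t_kd_k$.
5. *Radius update.* If the first trial passed, choose $\delta_{k+1}\in[\delta_k,D]$. Otherwise set $\delta_{k+1}=\min\{c\|x_{k+1}-x_k\|,\delta_k\}$.
6. *Model update.* Choose a symmetric $B_{k+1}$, increase $k$ by one and return to Step 2.

Let $I$ be the set of iterations at which the first trial passes, and let $J$ be the set of the remaining iterations. As in [1, (11) and (12)], we require throughout that, for a fixed $\theta\in(0,1)$,

$$\min\bigl\{m_k(0)-m_k(d_k),\,-g_k^Td_k\bigr\}\ge\theta\|g_k\|\min\Bigl\{\delta_k,\frac{\|g_k\|}{\|B_k\|}\Bigr\}. \tag{6}$$

The quotient is read as $+\infty$ when $B_k=0$. The standing assumptions of [1] are the following.

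**(H1)** The level set $L(x_0)=\{x:f(x)\le f_0\}$ is bounded, and hence compact.

**(H2)** The matrices $B_k$ are uniformly positive definite.

**(H3)** There is $M>0$ such that $\|B_k\|\le M$ for all $k$.

The global theorem of [1] also assumes that $f\in C^2$ and that $\|d_k\|\le c_1\|g_k\|$ for some constant $c_1$. Our proof uses neither of these conditions, nor (H2).

**Remark 2.1.** Algorithm 1 contains the method of [1]. The two rows of the table are its test $\hat\rho_k\ge\mu_1$ and its backtracking rule [1, (8) and (9)]. That method takes $R_k$ from (3), takes $\beta<1/2$, and updates $B_k$ by a quasi-Newton formula. For $k\in I$ it keeps the radius or chooses it in $[\delta_k,\bar\delta)$, which Step 5 allows with $D=\max\{\delta_0,\bar\delta\}$. A positive stopping tolerance merely truncates the run.

**Lemma 2.1.** *Under (6), Algorithm 1 is well defined, and every iterate satisfies $x_k\in L(x_0)$ and $0<\delta_k\le D$.*

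**Proof.** Suppose that this holds up to index $k$ and that $g_k\ne0$. By (6), every trial has $P>0$, and $d_k\ne0$. As $t\downarrow0$,

$$R_k-f(x_k+td_k)\ge f_k-f(x_k+td_k)=-t\,g_k^Td_k+o(t).$$

Since $\beta<1$, some trial passes. Then (5) and (4) give $f_{k+1}<R_k\le f_0$, and Step 5 gives $0<\delta_{k+1}\le D$. □

## 3. Convergence analysis

The first lemma applies to both rows of the table at once.

**Lemma 3.1.** *Suppose that (H1), (H3) and (6) hold, and that $\|g_k\|\ge\varepsilon>0$ for all $k$. Then there are constants $a,r>0$, independent of $k$, such that every trial has $P\ge at\delta_k$, and every trial with $\|td_k\|\le r$ passes.*

**Proof.** Put $a=\theta\varepsilon\min\{1,\varepsilon/(MD)\}$ and $u=td_k$. By (6), $\delta_k\le D$ and (H3), every trial satisfies

$$P\ge at\delta_k\ge a\|u\|,\qquad |P+g_k^Tu|\le\tfrac12M\|u\|^2. \tag{7}$$

Let $\lambda=\max\{\mu_1,\beta\}<1$. The gradient is uniformly continuous on a compact neighborhood of $L(x_0)$. Hence there is $r>0$ such that

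$$\|\nabla f(y)-\nabla f(x)\|+\tfrac12Mr\le(1-\lambda)a\qquad\text{whenever } x\in L(x_0),\ \|y-x\|\le r.$$

Let $\|u\|\le r$. The mean value theorem gives $f_k-f(x_k+u)=-\nabla f(y)^Tu$ for some $y$ between $x_k$ and $x_k+u$. Using $R_k\ge f_k$ and (7), we obtain

$$R_k-f(x_k+u)\ge-\nabla f(y)^Tu\ge P-(1-\lambda)a\|u\|\ge\lambda P\ge\nu P.\qquad\square$$

**Theorem 3.2.** *Suppose that $f$ is continuously differentiable and that (H1), (H3) and (6) hold. Then Algorithm 1 either stops at a stationary point or generates a sequence with*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

**Proof.** Otherwise the run is infinite and $\|g_k\|\ge\varepsilon$ for all $k$ and some $\varepsilon>0$. Take $a$ and $r$ from Lemma 3.1, and put $\ell=\min\{s,\rho\}\,r$.

For $k\in J$, the accepted displacement is $s$ or $\rho$ times that of the preceding trial. That trial failed, so its displacement is longer than $r$. Thus

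$$t_k\delta_k\ge\|x_{k+1}-x_k\|\ge\ell\qquad(k\in J).$$

Step 5 now gives $\delta_{k+1}\ge\min\{\delta_k,c\ell\}$ for every $k$, so $\delta_k\ge\min\{\delta_0,c\ell\}$. Since $t_k=1$ for $k\in I$, we have $t_k\delta_k\ge\min\{\delta_0,c\ell,\ell\}$ for every $k$.

Put $\gamma=a\min\{\mu_1,\beta\}\min\{\delta_0,c\ell,\ell\}>0$. The accepted trial has $\nu P\ge\gamma$ by Lemma 3.1, so (5) and (4) give

$$f_{k+1}+\gamma\le R_k\le\sup_{j\ge k-N_k}f_j. \tag{8}$$

The number $\bar f=\limsup f_k$ is finite, because the iterates lie in the compact set $L(x_0)$. Since $k-N_k\to\infty$, the right side of (8) tends to $\bar f$. Taking upper limits yields $\bar f+\gamma\le\bar f$, a contradiction. □

By Remark 2.1, this proves [1, Theorem 3.5] for every choice of parameters allowed there. In particular, with a positive tolerance the method stops after finitely many iterations.

For completeness, we also derive the local rates. This part is the classical argument of Dennis and Moré [15], preceded by the usual check that the ratio test eventually passes. Compare [7, Theorems 13 and 14].

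**Theorem 3.3.** *In addition to the hypotheses of Theorem 3.2, suppose that $f\in C^2$, that the run is infinite with $x_k\to x^*$, and that $G=\nabla^2f(x^*)$ is positive definite. Suppose also that $d_k=-B_k^{-1}g_k$ for all large $k$, and that*

$$\|(B_k-G)d_k\|=o(\|d_k\|). \tag{9}$$

*Then $x_k\to x^*$ superlinearly. If moreover $B_k=\nabla^2f(x_k)$ and $\nabla^2f$ is Lipschitz continuous near $x^*$, then the convergence is quadratic.*

**Proof.** Theorem 3.2 gives $\nabla f(x^*)=0$. With $e_k=x_k-x^*$, differentiability of $\nabla f$ and (9) give

$$g_k=Ge_k+o(\|e_k\|),\qquad g_k=-Gd_k+o(\|d_k\|). \tag{10}$$

As $G$ is nonsingular, $\|d_k\|=O(\|g_k\|)=O(\|e_k\|)$, so $d_k\to0$. By (9), (10) and Taylor's theorem, both $f_k-f(x_k+d_k)$ and $m_k(0)-m_k(d_k)$ equal $\frac12d_k^TGd_k+o(\|d_k\|^2)$. Since $G$ is positive definite, their ratio tends to $1$.

Because $R_k\ge f_k$ and $\mu_1<1$, the first trial passes for all large $k$. Then $e_{k+1}=e_k+d_k$, and (10) gives $Ge_{k+1}=o(\|e_k\|)$. This is superlinear convergence.

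Under the additional hypotheses, for large $k$,

$$B_ke_{k+1}=B_ke_k-g_k=\int_0^1\bigl[\nabla^2f(x_k)-\nabla^2f(x^*+\tau e_k)\bigr]e_k\,d\tau=O(\|e_k\|^2).$$

Since $B_k^{-1}\to G^{-1}$, the convergence is quadratic. □

## 4. An example concerning the quadratic rate

The quadratic rate is stated in [1, Theorem 3.6] without a Lipschitz condition on the Hessian. In that form it is false. Take $n=1$ and

$$f(x)=\tfrac12x^2+\tfrac25|x|^{5/2},\qquad f''(x)=1+\tfrac32|x|^{1/2}.$$

Run the method of [1] with zero tolerance, $x_0=\delta_0=1$, $\bar\delta=2$ and $B_k=f''(x_k)$, solving (2) exactly. If $0<x_k\le1\le\delta_k$, the Newton step $d_k=-g_k/B_k$ satisfies

$$x_k+d_k=\frac{x_k^{3/2}}{2+3x_k^{1/2}}\in\Bigl(0,\frac{x_k}{3}\Bigr). \tag{11}$$

This step therefore lies in the trust region and solves (2). Since $f''\le B_k$ on $[0,x_k]$, we have $f(x_k+d_k)\le m_k(d_k)$. Hence the first trial passes and the radius does not decrease. By induction, (11) gives $x_{k+1}$ for every $k$, and $x_k\to0$.

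Here $f$ is coercive and $C^2$, $1\le B_k\le5/2$, $|d_k|\le|g_k|$, and $B_k\to f''(0)=1$. Thus (H1)–(H3), (9), and (6) with $\theta=1/2$ all hold. However, $x_{k+1}/x_k^{3/2}\to1/2$, so the convergence is not quadratic.

## 5. Conclusions

With a bounded level set, bounded model Hessians and the step condition (6), the global convergence theorem of [1] follows from one estimate on short trials and one upper limit. The proof dispenses with second derivatives, positive definiteness and the bound $\|d_k\|\le c_1\|g_k\|$. It also covers every reference value satisfying (4), so the memory may be unbounded as long as $k-N_k\to\infty$. Under the local hypotheses of [1], the superlinear rate holds as stated there, and the quadratic rate holds once the Hessian is assumed to be Lipschitz near the limit.
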